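\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{booktabs,tabularx,array}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\setlist[enumerate]{leftmargin=*,itemsep=0.45em}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\TV}{TV}

\title{The Memory--Regret Curve of\\Online Exp-Concave Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We determine how regret on exp-concave losses depends on the memory of the
learner. The learner keeps $M$ bits between rounds. It may be deterministic,
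or it may toss coins provided that the adversary can inspect its state. In
dimension $d$, for every horizon $T$ and every $M\ge4d\log_2T$, the minimax
regret is $2^{-\Theta(M/d^2)}\sqrt T$, up to factors polynomial in $d$ and an
additive $O(d\log T)$. A quadratic number of bits therefore does not give a
fast rate. When $d$ is large and $T$ exceeds a fixed power of $d$, even regret
$T^{0.49}$ requires $\Omega(d^2\log T)$ bits, which is the memory of Online
Newton Step. A state of $O(d)$ words, which suffices for logarithmic regret
under strong convexity, gives the exponent $\frac12-\Theta(1/d)$. The lower
bound holds for least squares with full information and improper predictions.
It also shows that, with $o(d^2\log(1/\gamma))$ bits, the exponent $2$ in the
perceptron bound $\gamma^{-2}$ cannot be improved by a constant, and likewise
for convex feasibility with an adaptive separation oracle. The proof shows that
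a short state cannot distinguish a fixed comparator from one that drifts to fit
random labels. Learners with secret randomness are not covered.
\end{abstract}

\noindent\textbf{Declaration of generative AI use.}
An AI model produced the results and the text of this paper.

\section{Introduction}\label{sec:intro}
Two kinds of curvature reduce the regret of online convex optimization from
order $\sqrt T$ to order $\log T$: strong convexity and exp-concavity
\cite{Zinkevich,HAK}. The standard algorithms for them differ greatly in size.
Gradient descent exploits strong convexity with one vector, whereas Online
Newton Step exploits exp-concavity with a $d\times d$ matrix. Asgari
\cite{Asgari} recently showed that $O(d)$ stored numbers still suffice when
the strong-convexity parameter, the gradient scale and the horizon are all
unknown. That paper gives no exp-concave guarantee, and it asks how its
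construction could be extended to richer classes of curvature.

We ask what regret is possible on exp-concave losses with a state of a given
size. Precision is an essential part of this question. A vector of
$O(\log T)$-bit words occupies about $d\log T$ bits, and this exceeds $d^2$
once the horizon is long. Lower bounds for subquadratic memory therefore cannot
tell whether linear state permits logarithmic regret as $T\to\infty$. Nor can
they tell whether a learner that can afford a matrix may store it with a few
bits per entry. We answer both questions by finding the tradeoff over the whole
range of memory, from a few vectors to a full-precision matrix.

We prove four things.
\begin{enumerate}
\item \textbf{A lower bound for every memory size and horizon.}
A learner with $M\ge4d\log_2T$ bits and an observable state has regret at least
\[
\frac cd\,2^{-CM/d^2}\sqrt T
\]
on online least squares, for universal constants $c,C>0$. Each additional bit
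per matrix entry reduces this bound by only a constant factor.
\item \textbf{An algorithm of the same form.}
A Newton step whose matrix is built from a few sampled and rounded gradients
has regret at most $Cd^{5/4}2^{-cM/d^2}\sqrt T+Cd\log T$. It uses one gradient
per round.
\item \textbf{The memory needed for a fast rate, up to a constant.}
For large $d$ and $T$, regret $T^{1/2-\delta}$ takes
$\Theta(\delta d^2\log T)$ bits, and logarithmic regret takes
$\Theta(d^2\log T)$ bits. With linear state, the convex and strongly convex
rates are nearly the best available even if the losses are also exp-concave.
\item \textbf{Margins and separation oracles.}
Learning a halfspace of margin $\gamma$ with $M\ge d\log_2(1/\gamma)$ bits
forces on the order of $d^{-2}2^{-CM/d^2}\gamma^{-2}$ mistakes. The same number
of queries is needed to find a point in a ball of radius $\gamma$ from an
adaptive separation oracle.
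\end{enumerate}

The lower bound compares two games. In a reference game, all examples lie in
one random subspace and the labels come from coin flips. A slowly moving
comparator fits these labels. A state of $M$ bits cannot describe the subspace
accurately in every direction. We find a direction in which a small symmetric
move of the comparator changes the joint law of state and comparator only at
second order. The real adversary then holds the comparator fixed, and draws
each example from its conditional law in the reference game. The two games have
very different histories, but at each single time their states have almost the
same law.

The adversary in this argument uses the learner's state. This is no restriction
for a deterministic learner, whose state is a function of the past losses, and
for such a learner we obtain an ordinary fixed loss sequence. For a randomized
learner it is a restriction, known as the white-box model \cite{Ajtai}. Our
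algorithm works in the same model.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:problem}
and~\ref{sec:algorithm} define the model and the algorithm. The theorems are
stated in Section~\ref{sec:guarantees} and proved in Section~\ref{sec:proof}.
Section~\ref{sec:consequences} derives the consequences for other problems, and
Section~\ref{sec:discussion} lists what remains open.

\section{Related work}\label{sec:related}
Table~\ref{tab:comparison} lists the nearest results.

\begin{table}[!htbp]
\centering\small
\renewcommand{\arraystretch}{1.2}
\caption{Memory and performance. Diameter, gradient bound and curvature are
treated as constants. The fifth row counts oracle queries at accuracy
$\varepsilon$ and omits a power of $d$.}
\label{tab:comparison}
\vspace{0.4em}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.20\textwidth}
>{\raggedright\arraybackslash}p{0.17\textwidth}
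>{\raggedright\arraybackslash}p{0.27\textwidth}
>{\raggedright\arraybackslash}X@{}}
\toprule
Result & Memory & Bound & Scope\\
\midrule
Gradient descent \cite{Zinkevich} & $O(d)$ reals & $O(\sqrt T)$ & Convex\\
Quadratic leader \cite{Asgari} & $O(d)$ reals & $O(\sqrt T)$ and $O(\log T)$
 & Convex and strongly convex, unknown parameters\\
Online Newton Step \cite{HAK} & $O(d^2)$ reals & $O(d\log T)$ & Exp-concave\\
Sketched Newton \cite{Luo} & $O(Kd)$ reals & Depends on the spectrum outside
 the sketch & Exp-concave\\
Feasibility lower bound \cite{Blanchard} & $d^{1+\delta}$ bits
 & $\varepsilon^{-2(1-\delta)/(1+1.01\delta)+o(1)}$
 & Deterministic, $\varepsilon\ge e^{-d^{o(1)}}$\\
\addlinespace
This work & Any $M\ge4d\log_2T$ bits
 & $2^{-\Theta(M/d^2)}\sqrt T$, up to powers of $d$ and $O(d\log T)$
 & Upper and lower bounds, every $T$, observable state\\
\bottomrule
\end{tabularx}
\end{table}

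\subsection{Curvature adaptation and matrix sketches}
MetaGrad adapts to unknown exp-concavity by running several full-matrix
learners \cite{MetaGrad}. A recent method replaces the ensemble by one learner
in a lifted space \cite{Revisiting}. Luo, Agarwal, Cesa-Bianchi and Langford
\cite{Luo} reduce memory with low-rank sketches, and their regret bounds are
strong when the gradients are close to a low-dimensional subspace. Our lower
bound shows that no deterministic way of compressing the matrix, in rank or in
precision, preserves a fast rate in the worst case.

Calandriello, Lazaric and Valko \cite{Calandriello} build a Newton
preconditioner from sampled gradients. Our algorithm combines that idea with
rounding, and its analysis is a variation on \cite{HAK}. Its purpose here is to
show that the lower bound has the correct form.

\subsection{Memory and oracle complexity}
Woodworth and Srebro \cite{WS} asked whether the $d^2\log(1/\varepsilon)$ bits
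of cutting-plane methods are needed for their query complexity. Marsden,
Sharan, Sidford and Valiant \cite{MSSV} proved the first tradeoff. It was
strengthened in \cite{BZJa,ChenPeng} and recently by Menart, Nikolov and Shamir
\cite{MNS}. These results show that limited memory costs a power of $d$ in the
number of queries.

The closest earlier result is due to Blanchard \cite{Blanchard}. For
feasibility at accuracy $\varepsilon\ge e^{-d^{o(1)}}$, he proves that a
deterministic algorithm with $d^{1+\delta}$ bits needs the number of queries
shown in Table~\ref{tab:comparison}. He also proves a bound with exponent
$2(1-4\delta)$ for randomized algorithms, whose coins may be secret. At nearly
linear memory these bounds match gradient descent. The deterministic exponent
falls below $1$ near $\delta=1/3$, after which it implies nothing about regret,
and it vanishes at quadratic memory. Yu and Blanchard \cite{YuBlanchard} study
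much higher accuracies, with oracles that may adapt to the queries, and obtain
tradeoffs exponential in the dimension. For deterministic algorithms and
adaptive oracles, Corollary~\ref{cor:margin} keeps the exponent close to $2$ up
to a small multiple of $d^2\log(1/\varepsilon)$ bits, at arbitrarily high
accuracy.

Blanchard, Zhang and Jaillet \cite{BZJb} insert a factor $\log(1/\varepsilon)$
into the memory side of earlier lower bounds, whose query side remains
polynomial in $d$. They also give a recursive cutting-plane method with
$O(d\log(1/\varepsilon))$ bits and $(C\log(1/\varepsilon))^d$ queries. That
method saves memory by recomputing oracle answers, so it needs an oracle that
repeats itself. An online learner cannot ask for an old loss again, and our
theorem shows that this difference changes the rate.

\subsection{Space lower bounds and the tools used here}
Following Raz's theorem on parities \cite{Raz}, memory lower bounds were proved
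for stochastic linear regression \cite{SSV} and for computing a linear predictor
from a stream \cite{DKS}. Memory and regret have also been studied for
prediction with experts \cite{PengRubinstein}.

Our proof borrows three ideas. Hiding a random matrix that is too large to
store is common to \cite{DKS,MSSV,Blanchard}, and the resistance of random
subspaces to bounded leakage is used in cryptography \cite{BKKV}.
Lemma~\ref{lem:split} is a Gaussian analogue of the density-restoring
partitions of communication complexity \cite{GPW}. Lemma~\ref{lem:smooth} uses
the Fourier method for the smoothness of random projections
\cite{Kaufman,PeresSchlag}. To our knowledge, the comparison between a drifting
and a fixed comparator is new.

\section{Problem formulation}\label{sec:problem}
Let $\B$ be the Euclidean unit ball of $\R^d$. Let $\mathcal F$ be the class of
differentiable losses $\ell:\B\to\R$ such that $\|\nabla\ell\|\le1$ and
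$\exp(-\ell/2)$ is concave. It contains the square losses
\begin{equation}\label{eq:square}
\ell(x)=\tfrac14(\ip ax-y)^2,\qquad a\in\B,\quad y\in\{-1,1\}.
\end{equation}
By \cite[Lemma~3]{HAK}, every $\ell\in\mathcal F$ satisfies
\begin{equation}\label{eq:expconcave}
\ell(x)-\ell(u)\le\ip g{x-u}-\tfrac1{32}\ip g{x-u}^2
\qquad(x,u\in\B,\ g=\nabla\ell(x)).
\end{equation}

An \emph{$M$-bit learner} has a state $s_t\in\{0,1\}^M$, with $s_1$ fixed. In
round $t$ it plays a point $x_t\in\B$ determined by $t$ and $s_t$. The
adversary sees $s_t$ and chooses $\ell_t\in\mathcal F$, possibly at random. The
learner observes $g_t=\nabla\ell_t(x_t)$ and draws $s_{t+1}$ from a
distribution that depends only on $(t,s_t,g_t)$. The horizon, the round number
and all computation within a round are free. Put
\[
R_T(u)=\sum_{t=1}^T[\ell_t(x_t)-\ell_t(u)],\qquad
\mathcal R(d,T,M)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\
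\E\max_{u\in\B}R_T(u).
\]
We count bits because one exact real number can encode an entire matrix. A
\emph{word} means $O(\log T)$ bits.

The lower bound applies to a more powerful device. An \emph{$M$-bit predictor}
sees an example $a_t\in\B$ and outputs an arbitrary real number
$\hat y_t=\pi_t(s_t,a_t)$. It then sees a label $y_t\in\{-1,1\}$ and draws
$s_{t+1}$ from a distribution depending on $(t,s_t,a_t,y_t)$. The adversary
again sees $s_t$. On the losses \eqref{eq:square}, a learner is a predictor with
$\hat y_t=\ip{a_t}{x_t}$.

All maps and transition kernels are Borel. The symbols $c$ and $C$ denote
positive universal constants, and $\log$ is natural. For probability measures,
$\TV(P,Q)$ is the supremum of $|\int\psi\,dP-\int\psi\,dQ|$ over Borel functions
$\psi$ with values in $[0,1]$.

\section{A sampled Newton step}\label{sec:algorithm}
Let $[x]_N$ be the result of rounding each coordinate of $x$ toward zero to a
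multiple of $1/N$. Then $\|[x]_N\|\le\|x\|$ and $\|x-[x]_N\|\le\sqrt d/N$. Write
$\|x\|_H^2=x^\top Hx$.

The algorithm has an integer parameter $1\le k\le T$. Set
\[
p=k/T,\qquad \eta=64\sqrt p,\qquad L=\lceil\sqrt{dk}\,\rceil,\qquad
x_1=0,\qquad H_1=I.
\]
Round $t$ has three steps.
\begin{enumerate}
\item Play $x_t$, observe $g_t$, and put $\tilde g_t=[g_t]_L$.
\item If $b_1+\dots+b_{t-1}<2k$, draw $b_t\in\{0,1\}$ with mean $p$. Otherwise
put $b_t=0$.
\item Update
\begin{equation}\label{eq:update}
\boxed{\begin{aligned}
H_{t+1}&=H_t+b_t\tilde g_t\tilde g_t^\top,\\
x'_{t+1}&=\arg\min_{x\in\B}\|x-x_t+\eta H_{t+1}^{-1}g_t\|_{H_{t+1}},\\
x_{t+1}&=[x'_{t+1}]_{dT^2}.
\end{aligned}}
\end{equation}
\end{enumerate}
The step uses the exact gradient. Only the copy that enters the matrix is
coarse. For $k=T$ the algorithm is deterministic, and it is a finite-precision
form of Online Newton Step.

The state consists of $H_t$, the number of samples taken, and $x_t$. The matrix
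$L^2(H_t-I)$ has integer entries of absolute value at most $2kL^2\le8dk^2$. The
number of states is therefore at most
$(17dk^2)^{d^2}\cdot3k\cdot(3dT^2)^d\le(6dk)^{3d^2}T^{2d}$. The algorithm is an
$M$-bit learner whenever
\begin{equation}\label{eq:bits}
M\ge3d^2\log_2(6dk)+2d\log_2T.
\end{equation}

\section{Regret guarantees}\label{sec:guarantees}
\begin{theorem}[The memory--regret curve]\label{thm:main}
For all $d\ge18$, $T\ge2$ and $M\ge4d\log_2T$,
\begin{equation}\label{eq:main}
\boxed{\frac cd\,2^{-CM/d^2}\sqrt T\ \le\ \mathcal R(d,T,M)\ \le\
Cd^{5/4}\,2^{-cM/d^2}\sqrt T+Cd\log T.}
\end{equation}
\end{theorem}

Each side comes from a more explicit statement. Define
\begin{equation}\label{eq:sigma}
\sigma=\sigma(d,T,M)=\frac1{1500\,d}\,2^{-169(M+d\log_2T)/d^2}.
\end{equation}

\begin{theorem}[Forced errors]\label{thm:lower}
Let $d\ge18$, $T\ge2$ and $M\ge0$. For every $M$-bit predictor there are a fixed
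$u\in\B$ and an adversary with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0.1em]
\item In every round, $y_t\hat y_t\le0$.
\item In every round, either $a_t=0$ or $y_t\ip{a_t}u\ge\sigma/\sqrt T$.
\item The expected number of rounds with $a_t\ne0$ is at least $T/4$.
\end{enumerate}
In particular,
\begin{equation}\label{eq:lower}
\E\sum_{t=1}^T\Bigl[\tfrac14(\hat y_t-y_t)^2-\tfrac14(\ip{a_t}u-y_t)^2\Bigr]
\ge\frac{\sigma\sqrt T}{16}.
\end{equation}
If the predictor is deterministic, all of this holds for one fixed sequence of
examples and labels.
\end{theorem}

\begin{theorem}[Sampled Newton step]\label{thm:upper}
Run \eqref{eq:update} on any vectors $g_t\in\B$, which may depend on the whole
past, including the current state. Then
\begin{equation}\label{eq:upper}
\E\max_{u\in\B}\sum_{t=1}^T
\Bigl[\ip{g_t}{x_t-u}-\tfrac1{32}\ip{g_t}{x_t-u}^2\Bigr]
\le300\,d\log(3k)\sqrt{T/k}.
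\end{equation}
By \eqref{eq:expconcave}, the right side also bounds $\E\max_uR_T(u)$ on
$\mathcal F$.
\end{theorem}

\subsection{Words, vectors and interpretation}
A learner that stores $K\ge4$ vectors with $\log_2T$ bits per coordinate has
$M=Kd\log_2T$. Up to factors depending only on $d$, its best regret lies between
\[
T^{1/2-CK/d}\qquad\text{and}\qquad T^{1/2-cK/d}+\log T.
\]
A bounded number of vectors gives the exponent $\frac12-\Theta(1/d)$. Any fixed
improvement of the exponent takes a constant fraction of a full matrix.

\begin{corollary}[Memory for a given rate]\label{cor:rate}
There is a universal $C_0$ with the following property. If $0<\delta\le1/4$,
$d\ge C_0/\delta$ and $T\ge d^{C_0/\delta}$, then the least $M$ with
$\mathcal R(d,T,M)\le T^{1/2-\delta}$ is
\[
\boxed{\Theta(\delta\,d^2\log T),}
\]
with universal implied constants.
\end{corollary}

The deterministic choice $k=T$ has regret $O(d\log T)$ and uses
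$O(d^2\log(dT))$ bits. Taking $\delta=1/4$ in the corollary shows that this
memory is optimal up to a constant factor, once $d$ is large and $T$ exceeds a
fixed power of $d$.

The lower bound does not depend on inputs of infinite precision. Apply
Theorem~\ref{thm:lower} to the predictor composed with the rounding
$a\mapsto[a]_N$, where $N=\lceil2\sqrt{dT}/\sigma\rceil$, and present the rounded
examples. They keep half of the margin. Whenever $\sigma\sqrt T\ge1$, they have
$O(\log(dT))$ bits per coordinate.

\section{Proof of the main theorem}\label{sec:proof}
The first four subsections prove Theorem~\ref{thm:lower}. In them,
\[
n=\lfloor d/9\rfloor\ge2,\qquad m=8n,
\]
and $\mathsf G$ is the law of an $m\times n$ matrix with independent standard
Gaussian entries. We regard $\R^n\times\R^m$ as a coordinate subspace of $\R^d$.

\subsection{Splitting a dense measure into regular pieces}
Let $\Lambda\succeq I_n$. Call a probability measure $\mu$ on $\R^{m\times n}$
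\emph{$\Lambda$-regular} if
\begin{equation}\label{eq:regular}
\int e^{-\|A\xi-b\|^2/2}\,d\mu(A)\le2\,(1+\xi^\top\Lambda^{-1}\xi)^{-m/4}
\qquad(\xi\in\R^n,\ b\in\R^m).
\end{equation}
Thus $A\xi$ is unpredictable whenever $\xi$ lies far outside the ellipsoid of
$\Lambda$. The determinant of $\Lambda$ measures how much is known about $A$.

\begin{lemma}\label{lem:split}
Let $\nu\le2\mathsf G$ be a measure and let $0<\theta<1$. There are finitely many
Borel functions $\varphi_0,\dots,\varphi_J\ge0$, with sum $1$, such that
$\int\varphi_0\,d\nu\le\theta$ and the following holds. For each $j\ge1$, the
measure $\varphi_j\nu$ is nonzero, and its normalization is $\Lambda_j$-regular
for some $\Lambda_j\succeq I_n$ with
\[
\det\Lambda_j\le(4/\theta)^{4/m}.
\]
\end{lemma}

\begin{proof}
A \emph{window} is a finite, possibly empty, product
$W(A)=\prod_ie^{-\|A\xi_i-b_i\|^2/2}$. It takes values in $(0,1]$. Put
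$\Lambda_W=I+\sum_i\xi_i\xi_i^\top$. The integral of $W$ against $\mathsf G$
factors over the $m$ rows of $A$. In each row the exponent is minus a
nonnegative quadratic function with Hessian $\Lambda_W$. Completing the square
gives $\int W\,d\mathsf G\le(\det\Lambda_W)^{-m/2}$. Hence
\begin{equation}\label{eq:score}
\Psi(W):=(\det\Lambda_W)^{m/4}\int W\,d\nu\le2(\det\Lambda_W)^{-m/4}\le2.
\end{equation}

Suppose that $\nu$ has mass greater than $\theta$, so that $\Psi(1)>\theta$.
Choose a window with $\Psi(W)\ge\frac12\sup\Psi>\theta/2$. By \eqref{eq:score},
$(\det\Lambda_W)^{m/4}\le4/\theta$, and therefore
$\int W\,d\nu\ge\theta^2/8$.

For any $\xi$ and $b$, the product $W'=We^{-\|A\xi-b\|^2/2}$ is another window,
and
\[
\det\Lambda_{W'}=(1+\xi^\top\Lambda_W^{-1}\xi)\det\Lambda_W.
\]
The inequality $\Psi(W')\le2\Psi(W)$ is then exactly \eqref{eq:regular} for the
normalization of $W\nu$.

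Take $W\nu$ as the first piece and repeat with $(1-W)\nu\le2\mathsf G$. Each
repetition removes mass at least $\theta^2/8$. After finitely many, the
remainder has mass at most $\theta$.
\end{proof}

\subsection{Smoothness of a random projection}
The next lemma says that the law of $A^\top w$ is smooth along the short axes of
$\Lambda$, even for an observer who knows $w$. We use Kolmogorov's inequality
\cite{Kolmogorov} in the following form. If $n\ge2$ and $F\in C^n(\R)$, with $F$
and $F^{(n)}$ bounded, then
\begin{equation}\label{eq:kolmogorov}
\|F''\|_\infty\le\tfrac\pi2\,\|F\|_\infty^{1-2/n}\,\|F^{(n)}\|_\infty^{2/n}.
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $(A,r)$ be a random element of $\R^{m\times n}\times\R^n$ such that the law
of $A$ is $\Lambda$-regular. Suppose that $\|A\|_{\rm op}\le3\sqrt m$ and
$\|r-\bar r\|\le1$ almost surely, for a fixed $\bar r$. Let $w\sim N(0,I_m)$ be
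independent of $(A,r)$. For a unit vector $h\in\R^n$ and a Borel function
$\phi:\R^n\times\R^m\to[0,1]$, put
\[
F(\tau)=\E\,\phi(r-A^\top w+\tau h,\ w).
\]
Then for every $\epsilon>0$,
\begin{equation}\label{eq:smooth}
\boxed{|F(\epsilon)+F(-\epsilon)-2F(0)|\le
224\,\epsilon^2\,(h^\top\Lambda h)\,(\det\Lambda)^{1/(2n)}.}
\end{equation}
\end{lemma}

\begin{proof}
Write $\lambda=h^\top\Lambda h$. Let $\omega_n\le(2\pi e/n)^{n/2}$ be the volume
of the unit ball of $\R^n$. Let $\chi_w$ be the characteristic function of
$r-A^\top w$ given $w$, and let $(A',r')$ be an independent copy of $(A,r)$.
Integrating over $w$ first, and then using \eqref{eq:regular} with $b=A'\xi$,
gives
\[
\E|\chi_w(\xi)|^2
=\E\Bigl[e^{i\ip\xi{r-r'}}e^{-\|(A-A')\xi\|^2/2}\Bigr]
\le2\,(1+\xi^\top\Lambda^{-1}\xi)^{-2n}.
\]
Substitute $\xi=\Lambda^{1/2}\zeta$, so that $\ip h\xi^2\le\lambda\|\zeta\|^2$.
For $0\le j\le n$ we obtain
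\begin{equation}\label{eq:sobolev}
\E\int\ip h\xi^{2j}|\chi_w(\xi)|^2\,d\xi
\le2\lambda^j\sqrt{\det\Lambda}\int_{\R^n}(1+\|\zeta\|^2)^{-n}\,d\zeta
\le4\omega_n\lambda^j\sqrt{\det\Lambda}.
\end{equation}
In the last step, the unit ball contributes at most $\omega_n$ to the integral,
and its complement at most $n\omega_n\int_1^\infty\rho^{-n-1}d\rho=\omega_n$.

By Plancherel's theorem, for almost every $w$ the conditional law of
$r-A^\top w$ has a density $q_w$. Its weak derivatives $\partial_h^jq_w$ belong
to $L^2$ for $j\le n$. They are supported in the ball of radius
$\rho_w=1+3\sqrt m\,\|w\|$ about $\bar r$. Since
$\E\|w\|^{2n}=\prod_{i<n}(m+2i)\le(9n)^n$, Minkowski's inequality gives
\[
(\E\rho_w^n)^{1/n}\le1+3\sqrt{72}\,n\le26n.
\]
Apply Cauchy--Schwarz on this ball and then over $w$. By \eqref{eq:sobolev},
\begin{equation}\label{eq:L1}
\bigl(\E\|\partial_h^jq_w\|_1\bigr)^2
\le\omega_n(26n)^n\cdot(2\pi)^{-n}\,4\omega_n\lambda^j\sqrt{\det\Lambda}
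\le4\cdot71^n\lambda^j\sqrt{\det\Lambda}.
\end{equation}

For almost every $w$, the function $\tau\mapsto\int\phi(x,w)q_w(x-\tau h)\,dx$
is of class $C^n$, and its $j$th derivative is bounded by
$\|\partial_h^jq_w\|_1$. These bounds are integrable in $w$ by \eqref{eq:L1}.
Dominated convergence shows that $F\in C^n(\R)$, with
\[
\|F^{(n)}\|_\infty^{2/n}\le4^{1/n}\cdot71\,\lambda(\det\Lambda)^{1/(2n)}
\le142\,\lambda(\det\Lambda)^{1/(2n)}.
\]
Since $0\le F\le1$, inequality \eqref{eq:kolmogorov} gives
$\|F''\|_\infty\le224\,\lambda(\det\Lambda)^{1/(2n)}$. The second difference in
\eqref{eq:smooth} is at most $\epsilon^2\|F''\|_\infty$.
\end{proof}

\subsection{A reference game with a drifting comparator}
Fix an $M$-bit predictor, and set
\begin{equation}\label{eq:parameters}
N=2^M(5T)^n,\qquad\theta=\frac1{16TN},\qquad
\kappa=(4/\theta)^{1/n^2},\qquad\epsilon=\frac1{48\kappa\sqrt T}.
\end{equation}
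Choose an $\epsilon/2$-net of the ball of radius $T\epsilon$ in $\R^n$, with at
most $(1+4T)^n\le(5T)^n$ points. Write $\bar r$ for a nearest net point to $r$,
with ties broken in a fixed order. For each round $t$ and state $s$, fix an
\emph{idle pair} $(0,y)$ whose label satisfies $y\,\pi_t(s,0)\le0$.

Under $\mathsf G$, the expected operator norm is at most $\sqrt m+\sqrt n$
\cite{DavidsonSzarek}. By Markov's inequality, the event
$\|A\|_{\rm op}\le3\sqrt m$ has probability at least $1/2$. Draw $A$ from
$\mathsf G$ conditioned on this event, so that $\Law(A)\le2\mathsf G$. Start
from $r_1=0$ and the predictor's initial state. Round $t$ of the reference game
is defined inductively as follows.
\begin{enumerate}
\item The \emph{class} $c_t=(s_t,\bar r_t)$ takes at most $N$ values. For each
value $c$, let $\nu_c=\Pr(A\in\cdot\,,\ c_t=c)$, which is at most $2\mathsf G$.
Apply Lemma~\ref{lem:split} to $\nu_c$ to obtain weights $\varphi_{c,j}$ and
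matrices $\Lambda_{c,j}$. Using fresh randomness, draw $j_t=j$ with probability
$\varphi_{c_t,j}(A)$.
\item Choose a unit vector $h_t\perp\bar r_t$ as a function of $(c_t,j_t)$. If
$j_t\ge1$, take it in the span of two orthonormal eigenvectors of
$\Lambda_{c_t,j_t}$ for its two smallest eigenvalues.
\item Draw an independent uniform sign $y'_t$, and put
\[
r_{t+1}=r_t+\epsilon y'_th_t,\qquad
a'_t=\frac1{\sqrt2}\Bigl(h_t,\ \frac{Ah_t}{3\sqrt m}\Bigr)\in\B\setminus\{0\}.
\]
\item If $y'_t\,\pi_t(s_t,a'_t)\le0$, let $(a_t,y_t)=(a'_t,y'_t)$. Otherwise let
$(a_t,y_t)$ be the idle pair. Give this pair to the predictor, which moves to
$s_{t+1}$.
\end{enumerate}
We always have $\|r_t\|\le T\epsilon$, so $\bar r_t$ is defined. The sign $y'_t$
is independent of $(s_t,a'_t)$, and hence
\begin{equation}\label{eq:half}
\Pr(a_t\ne0)\ge\tfrac12.
\end{equation}

Now let $w\sim N(0,I_m)$ be independent of the entire game, and define the
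drifting comparator
\[
v_t=\bigl(r_t-A^\top w,\ 3\sqrt m\,w\bigr).
\]
The terms containing $w$ cancel in $\ip{a'_t}{v_{t+1}}$. Since
$h_t\perp\bar r_t$,
\begin{equation}\label{eq:margin}
y'_t\ip{a'_t}{v_{t+1}}=\frac{y'_t\ip{h_t}{r_{t+1}}}{\sqrt2}
=\frac{\epsilon+y'_t\ip{h_t}{r_t-\bar r_t}}{\sqrt2}
\ge\frac\epsilon{2\sqrt2}.
\end{equation}

We claim that one step of the drift is almost invisible from the state:
\begin{equation}\label{eq:step}
\boxed{\TV\bigl(\Law(s_t,v_t),\ \Law(s_t,v_{t+1})\bigr)\le\frac1{8T}.}
\end{equation}
The event $j_t=0$ has probability at most $N\theta=1/(16T)$. Condition instead on
$(c_t,j_t)=(c,j)$ with $j\ge1$, and write $\Lambda=\Lambda_{c,j}$. This fixes
$s_t$, $\bar r_t$ and $h_t$. The conditional law of $A$ is the normalization of
$\varphi_{c,j}\nu_c$, so it is $\Lambda$-regular. Also
$\|r_t-\bar r_t\|\le\epsilon/2\le1$, and $w$ and $y'_t$ remain independent of
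each other and of $(A,r_t)$.

Lemma~\ref{lem:split} gives $\det\Lambda\le(4/\theta)^{1/(2n)}=\kappa^{n/2}$.
All eigenvalues of $\Lambda$ are at least $1$, so the second smallest is at most
$(\det\Lambda)^{1/(n-1)}\le\kappa$. Thus
\[
(h_t^\top\Lambda h_t)(\det\Lambda)^{1/(2n)}\le\kappa^{5/4}\le\kappa^2.
\]
Given a test function $\psi(s,v)\in[0,1]$, apply Lemma~\ref{lem:smooth} to
$\phi(x,w)=\psi(s_t,(x,3\sqrt m\,w))$. The conditional mean of $\psi(s_t,v_t)$
is $F(0)$. The conditional mean of $\psi(s_t,v_{t+1})$ is
$\frac12[F(\epsilon)+F(-\epsilon)]$. They differ by at most
$112\epsilon^2\kappa^2\le1/(16T)$. Averaging over $(c,j)$ and adding the
probability of $j_t=0$ proves \eqref{eq:step}.

\subsection{Freezing the comparator}
Call a pair $(a,y)\in\B\times\{-1,1\}$ \emph{admissible} for $(t,s,v)$ if
$y\,\pi_t(s,a)\le0$, and either $a=0$ or $y\ip av\ge\epsilon/(2\sqrt2)$. By
\eqref{eq:margin}, the reference pair $(a_t,y_t)$ is almost surely admissible for
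$(t,s_t,v_{t+1})$.

Let $K_t(\cdot\mid s,v)$ be a regular conditional law of $(a_t,y_t)$ given
$(s_t,v_{t+1})=(s,v)$. For almost every $(s,v)$ it is concentrated on admissible
pairs. On the exceptional set, redefine it to be the point mass at the idle
pair. It is then concentrated on admissible pairs for every $(s,v)$.

The real adversary draws one vector $v$ from $\Law(v_1)$ and never changes it.
In round $t$ it sees the state $s_t^*$ and presents a pair $(a_t^*,y_t^*)$ drawn
from $K_t(\cdot\mid s_t^*,v)$. Stars mark the real game. We show by induction
that
\begin{equation}\label{eq:induction}
\TV\bigl(\Law(s_t^*,v),\ \Law(s_t,v_t)\bigr)\le\frac{t-1}{8T}.
\end{equation}
The two laws agree at $t=1$. Suppose that \eqref{eq:induction} holds at time $t$.
By \eqref{eq:step}, the laws of $(s_t^*,v)$ and $(s_t,v_{t+1})$ are within
$t/(8T)$. Applying a common kernel does not increase total variation, so
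\begin{equation}\label{eq:joint}
\TV\bigl(\Law(s_t^*,v,a_t^*,y_t^*),\ \Law(s_t,v_{t+1},a_t,y_t)\bigr)
\le\frac t{8T}.
\end{equation}
In both games the next state is drawn by the predictor's kernel, which depends
only on the current state and pair. Applying it to \eqref{eq:joint} gives
\eqref{eq:induction} at time $t+1$.

By \eqref{eq:half} and \eqref{eq:joint}, $\Pr(a_t^*\ne0)\ge3/8$ for every
$t\le T$. Also $\|v_1\|^2\le18m\|w\|^2$, and $\Pr(\|w\|^2>8m)\le1/8$. Therefore
\[
\E\Bigl[\mathbf 1\{\|v\|\le12m\}\sum_{t=1}^T\mathbf 1\{a_t^*\ne0\}\Bigr]
\ge\frac T4.
\]
Fix a value of $v$ with $\|v\|\le12m$ for which the conditional expected number
of nonzero examples is at least $T/4$. Put $u=v/(12m)\in\B$. This gives
property (iii), and admissibility gives property (i).

For property (ii), note that $64T(5T)^n\le T^{7+4n}\le T^d$, because $T\ge2$ and
$n\ge2$. Also $n\ge d/13$. Hence
\[
\log_2\kappa=\frac{M+\log_2\bigl(64T(5T)^n\bigr)}{n^2}
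\le\frac{169(M+d\log_2T)}{d^2}.
\]
Since $m\le8d/9$, every nonzero example satisfies
\[
y_t^*\ip{a_t^*}u\ge\frac\epsilon{24\sqrt2\,m}
\ge\frac1{1500\,d\,\kappa\sqrt T}\ge\frac\sigma{\sqrt T}.
\]

By (i), the predictor's loss is at least $1/4$ in each round. If
$z=y_t^*\ip{a_t^*}u\in[0,1]$, the loss of $u$ is $(1-z)^2/4\le(1-z)/4$. Together
with (ii) and (iii), this proves \eqref{eq:lower}. For a deterministic
predictor, fix an outcome of the adversary's randomness in which all pairs are
admissible and at least $T/4$ examples are nonzero. This completes the proof of
Theorem~\ref{thm:lower}.

\subsection{Analysis of the sampled Newton step}
We now prove Theorem~\ref{thm:upper}. For $u\in\B$, put $z_t=\ip{g_t}{x_t-u}$ and
$\tilde z_t=\ip{\tilde g_t}{x_t-u}$. Projection in the norm of $H_{t+1}$ gives
\[
\|x'_{t+1}-u\|_{H_{t+1}}^2\le\|x_t-u\|_{H_t}^2+b_t\tilde z_t^2-2\eta z_t
+\eta^2g_t^\top H_{t+1}^{-1}g_t.
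\]
We have $I\preceq H_t\preceq H_{t+1}\preceq3kI$ and
$\|x_{t+1}-x'_{t+1}\|\le T^{-2}$. Rounding the iterate thus increases the left
side by at most $12k/T^2\le12/T$. Summing over rounds yields
\begin{equation}\label{eq:telescope}
2\eta\sum_tz_t\le13+\sum_tb_t\tilde z_t^2+\eta^2\sum_tg_t^\top H_t^{-1}g_t.
\end{equation}

We bound the first sum on the right uniformly in $u$, by the method of
\cite{AW}. Let $X_t$ be the outer product of
$(\tilde g_t,\ip{\tilde g_t}{x_t})/\sqrt2\in\R^{d+1}$ with itself, so that
$0\preceq X_t\preceq I$. Given the past and $g_t$, the bit $b_t$ has mean at most
$p$. Since $e^x-1\le2x$ on $[0,1]$, the conditional mean of $e^{(b_t-2p)X_t}$ is
at most $I$. The Golden--Thompson inequality $\tr e^{S+X}\le\tr(e^Se^X)$ for
symmetric matrices then gives
\[
\E\tr\exp\Bigl(\sum_t(b_t-2p)X_t\Bigr)\le d+1.
\]
Let $Z$ be the positive part of the largest eigenvalue of this sum. By Jensen's
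inequality, $\E Z\le\log(d+2)$. Evaluating the quadratic form at $(-u,1)$ gives
$\sum_t(b_t-2p)\tilde z_t^2\le4Z$. Finally $\|g_t-\tilde g_t\|^2\le1/k$, so
$\tilde z_t^2\le2z_t^2+8/k$. Hence, for all $u\in\B$ at once,
\begin{equation}\label{eq:sampled}
\sum_tb_t\tilde z_t^2\le4Z+16+4p\sum_tz_t^2.
\end{equation}

For the second sum, put $q_t=\tilde g_t^\top H_t^{-1}\tilde g_t\in[0,1]$. Then
\[
\sum_tb_tq_t\le2\sum_t\log(1+b_tq_t)=2\log\det H_{T+1}\le2d\log(3k).
\]
Until $2k$ samples have been taken, the conditional mean of $b_tq_t$ is $pq_t$.
By Chebyshev's inequality, that limit is reached with probability at most $1/k$.
Therefore $\E\sum_tq_t\le(2d\log(3k)+1)/p$. Since
$g_t^\top H_t^{-1}g_t\le2q_t+2/k$,
\begin{equation}\label{eq:leverage}
\E\sum_tg_t^\top H_t^{-1}g_t\le\frac{4d\log(3k)+4}p.
\end{equation}

Insert \eqref{eq:sampled} into \eqref{eq:telescope} and divide by $2\eta$. The
coefficient of $\sum_tz_t^2$ is $2p/\eta=\sqrt p/32\le1/32$. By
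\eqref{eq:leverage}, the left side of \eqref{eq:upper} is at most
\[
\frac{29+4\log(d+2)}{128\sqrt p}+\frac{128\,(d\log(3k)+1)}{\sqrt p}
\le\frac{300\,d\log(3k)}{\sqrt p}.
\]
This proves Theorem~\ref{thm:upper}.

\subsection{Choosing the parameters}
Assume $M\ge4d\log_2T$. The lower bound in \eqref{eq:main} follows from
\eqref{eq:lower}, because $M+d\log_2T\le5M/4$.

For the upper bound, put $k_0=2^{M/(6d^2)}/(6d)$. If $k_0\ge1$, take
$k=\min\{T,\lfloor k_0\rfloor\}$. Each term of \eqref{eq:bits} is then at most
$M/2$. If $k=T$, the regret is $O(d\log T)$. Otherwise $k\ge k_0/2$, and
\eqref{eq:upper} is at most
\[
Cd\,k^{-1/4}\sqrt T\le Cd^{5/4}\,2^{-M/(24d^2)}\sqrt T.
\]

If $k_0<1$, then $d^{5/4}2^{-M/(24d^2)}\ge d/2$, so regret $O(d\sqrt T)$
suffices. For $T\le d^2$, always playing $0$ has regret at most
$T\le d\sqrt T$. For $T>d^2$, run \eqref{eq:update} with $b_t\equiv0$ and
$\eta=T^{-1/2}$. This needs at most $(3dT^2)^d\le T^{3d}$ states, and its regret
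is at most $7\sqrt T$ by \eqref{eq:telescope}. Theorem~\ref{thm:main} follows.

It remains to prove Corollary~\ref{cor:rate}. If
$\mathcal R(d,T,M)\le T^{1/2-\delta}$, then \eqref{eq:lower} gives
\[
\frac{169(M+d\log_2T)}{d^2}\ge\delta\log_2T-\log_2(24000\,d)
\ge\frac\delta2\log_2T,
\]
provided that $C_0$ is large. With $d\ge676/\delta$, this implies
$M\ge\delta d^2\log_2T/676$. Conversely, take
$M=\lceil48\delta d^2\log_2T\rceil$, which exceeds $4d\log_2T$. The upper bound
just proved is then $Cd^{5/4}T^{1/2-2\delta}+Cd\log T$. It is at most
$T^{1/2-\delta}$ for large $C_0$, since $d^{C_0}\le T^\delta\le T^{1/4}$.

\section{Consequences for other problems}\label{sec:consequences}
With $O(d)$ stored numbers, the algorithm of \cite{Asgari} has regret of order
$\min\{\sqrt T,\mu^{-1}\log T\}$ on $\mu$-strongly convex losses, for
$0<\mu\le1$ and bounded gradients and diameter. One might hope that a learner of
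this size could do much better when the losses are also exp-concave. Online
ridge regression shows that it cannot.

\begin{corollary}[Weak strong convexity]\label{cor:ridge}
Let $d\ge18$, $T\ge2$ and $0<\mu\le1$. Consider the losses
\[
\ell_t(x)=\tfrac14(\ip{a_t}x-y_t)^2+\tfrac\mu2\|x\|^2,\qquad
a_t\in\B,\quad y_t\in\{-1,1\}.
\]
On these losses, every $M$-bit learner can be forced to have expected regret at
least
\[
\frac{\sigma^2}{512}\min\Bigl\{\sqrt T,\ \frac1\mu\Bigr\}.
\]
\end{corollary}

These losses are $\mu$-strongly convex, $2$-Lipschitz and $\frac13$-exp-concave
on $\B$. Online Newton Step has regret $O(d\log T)$ on them, uniformly in $\mu$.
With $O(d)$ words, in contrast, $\sigma^2\ge c\,d^{-2}T^{-O(1/d)}$.

\begin{proof}
Apply Theorem~\ref{thm:lower} to the predictor $\hat y_t=\ip{a_t}{x_t}$, and put
$\gamma=\sigma/\sqrt T$. The learner loses at least $1/4$ in each round. For
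$0\le\tau\le1$, its expected regret against $\tau u$ is therefore at least
$T(\tau\gamma/16-\mu\tau^2/2)$. With $\tau=\min\{1,\gamma/(16\mu)\}$, this is at
least
\[
\frac{T\tau\gamma}{32}
=\min\Bigl\{\frac{\sigma\sqrt T}{32},\ \frac{\sigma^2}{512\mu}\Bigr\}.
\]
The claim follows because $\sigma\le1$.
\end{proof}

\subsection{Margins and separation oracles}
An \emph{online classifier} is a predictor with outputs in $\{-1,1\}$ and no
fixed horizon. A sequence has margin $\gamma$ if some $u\in\B$ satisfies
$y_t\ip{a_t}u\ge\gamma$ for all $t$. On such a sequence the perceptron makes at
most $\gamma^{-2}$ mistakes \cite{Novikoff}.

In the \emph{feasibility problem}, the target is an unknown ball $Q\subset\B$.
The algorithm queries a point $x\in\B$ determined by its state and the query
number. If $x\notin Q$, the oracle returns a unit vector $g$ such that
$\ip g{x-x'}>0$ for all $x'\in Q$, and the algorithm updates its state. The
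oracle is adaptive: its answer may depend on the history and on the state, and
it need not repeat its answer when a query is repeated.

\begin{corollary}[Mistakes and queries]\label{cor:margin}
Let $d\ge18$, $0<\gamma\le1$ and $M\ge d\log_2(1/\gamma)$. Every $M$-bit online
classifier can be forced to make at least
\begin{equation}\label{eq:mistakes}
\boxed{\frac c{d^2\gamma^2}\,2^{-CM/d^2}-1}
\end{equation}
mistakes in expectation on sequences of margin $\gamma$. Every $M$-bit
feasibility algorithm can be forced to make at least this many queries in
expectation, for a target of radius $\gamma/4$.
\end{corollary}

\begin{proof}
Put $T=\lfloor(1500\,d\gamma)^{-2}\,2^{-1352M/d^2}\rfloor$. If $T<2$, there is
nothing to prove, for suitable $c$ and $C$. Otherwise $T\le\gamma^{-2}$, so
$d\log_2T\le2M$.

Build a predictor that ignores zero examples, predicts $0$ on them, and passes
all other examples to the classifier. It keeps a counter of the examples passed
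on, which takes at most $2\log_2T\le M$ bits. This is a $2M$-bit predictor, and
\[
\sigma(d,T,2M)\ge\frac{2^{-676M/d^2}}{1500\,d}\ge\gamma\sqrt T.
\]
By Theorem~\ref{thm:lower}, the classifier receives at least $T/4$ examples in
expectation. Each has margin $\gamma$, and each is a mistake.

For feasibility, use the same construction with the prediction $\ip ax$, where
$x$ is the current query. Given a nonzero pair $(a,y)$, return $g=-ya/\|a\|$ to
the algorithm. Let $Q$ be the ball of radius $\gamma/4$ about $u/2$. For
$x'\in Q$ we have $y\ip a{x'}\ge\gamma/4>0\ge y\ip ax$. Hence $x\notin Q$, and
$g$ is a valid answer.
\end{proof}

When $d$ is large and $1/\gamma$ exceeds a fixed power of $d$, it follows that
$\gamma^{-1.99}$ mistakes or queries already require
$\Omega(d^2\log(1/\gamma))$ bits.

The exponential dependence on $M/d^2$ is also correct for feasibility. For a
target of radius $\gamma$, feed the oracle's answers to \eqref{eq:update}, with
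$g_t=0$ after a success. At the center of the target, each failed query
contributes at least $15\gamma/16$ to the sum in \eqref{eq:upper}. For
$k\le1/\gamma$, take $T=\lceil Cd^2\log^2(3k)/(k\gamma^2)\rceil$ with $C$ large.
The expected number of failures is then at most $T/2$. The algorithm therefore
succeeds within $T$ queries with probability at least $1/2$, using the memory in
\eqref{eq:bits}.

\section{Discussion and limitations}\label{sec:discussion}
Strong convexity and exp-concavity give the same dependence on the horizon at
very different costs in memory. The first can be exploited with a few vectors.
For deterministic learners, the second requires a constant fraction of a
full-precision matrix. In particular, no deterministic extension of
\cite{Asgari} that runs in $O(d)$ words can have logarithmic regret on
exp-concave losses in all dimensions.

The results have four limits. First, the lower bound does not cover learners
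with secret coins. The direction $h_t$ is chosen from the state, and a secret
random sketch would hide which directions are safe. Second, the two sides of
\eqref{eq:main} differ by a power of $d$ and in the constant of the exponent,
and we have not optimized either. Because of the factor $1/d$, the lower bound
exceeds $d\log T$ only beyond horizons of order $d^4$. Third, the algorithm uses
coins when $k<T$. For deterministic learners we have identified the memory of
logarithmic regret, but intermediate rates could cost them more than
Corollary~\ref{cor:rate} states. Fourth, the oracle in
Corollary~\ref{cor:margin} is adaptive. The corollary does not settle the
question of \cite{WS} for a fixed convex function, where old gradients can be
requested again.

The main open question is whether secret randomness permits a fast rate with
$O(d)$ words at very long horizons. It would also be useful to remove the factor
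$1/d$ and to find the exact constant in the exponent.

\end{document}
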